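\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumptions}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Ao}{\mathbf A}
\newcommand{\reg}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Sharp support radii for blob discretizations of arbitrary order,\\ with an application to NETT regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

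\begin{document}
\maketitle

\begin{abstract}
Tomographic images are often expanded in grid translates of one compactly supported radial function, called a blob. We ask how many grid cells the radius of a blob must span in order to give approximation order $s$. For the grid $h\Z^d$, $d\ge2$, and every fixed $s>0$ we determine the critical radius asymptotically as $h\to0$. For integer $s$ it equals $\pi^{-1}\sqrt{\kappa\,s(s+1)\log(1/h)}$, where $\kappa$ is an explicit arithmetic density. If the radius is larger by a fixed factor, suitable smooth blobs, which depend on $h$ and may change sign, approximate all of $H^s$ at the rate $h^s$. If it is smaller by a fixed factor, no blobs approximate even one nonzero $H^s$ function at this rate. Kaiser--Bessel blobs of fixed order need a radius of order at least $\log(1/h)$. As an application we consider network Tikhonov (NETT) regularization of bounded linear problems in the plane, with a regularizer containing the total variation of order $q$. The critical radius for $s=q$ separates consistent discretization from weak collapse of the reconstructions to zero at fixed regularization parameter.
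\end{abstract}

\section{Introduction}

Consider the problem of recovering a function $f$ on $\R^d$ from noisy data $y^\delta\approx\Ao f$. In NETT regularization \cite{nett} one minimizes a Tikhonov functional whose regularizer contains a trained network. Antholzer and Haltmeier \cite{AH} analyze the discrete version
\begin{equation}\label{eq:nett}
 \min_{g\in\X_n}\ \mathcal D(\Ao_n g,y^\delta)+\alpha\reg_n(g).
\end{equation}
They prove convergence and convergence rates, provided that the spaces $\X_n$ approximate the solution well enough in terms of both the data and the regularizer. In their photoacoustic example, $\X_n$ is spanned by translates of a Kaiser--Bessel function and the regularizer contains a total variation term. This raises the question of when spaces of this kind have the approximation properties that such a theory requires.

\subsection*{Discretization with blobs}

Let $d\ge2$. A \emph{blob of radius $R$} is a nonzero, real, radial function $\psi\in L^2(\R^d)$ that vanishes outside the closed ball $B_R$. For a mesh size $h$ we set
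\[
 V_h(\psi)=\overline{\operatorname{span}}\{\psi(\cdot/h-k)\mid k\in\Z^d\}\subseteq L^2(\R^d).
\]
Thus $R$ is measured in grid cells, and of the order of $R^d$ basis functions overlap at each point. Blobs are popular because their projections and their acoustic signals do not depend on a direction. The standard choice is the generalized Kaiser--Bessel function of Lewitt \cite{lewitt}. Matej and Lewitt \cite{ML} tune it by placing a zero of its Fourier transform on the first sphere of the dual lattice.

Radial symmetry has a price. No blob generates a partition of unity, so the Strang--Fix conditions fail and the approximation error of a fixed blob saturates; see Wu \cite{wu} and Nilchian, Ward, Vonesch and Unser \cite{NWVU}. The latter paper optimizes the saturation error within the Kaiser--Bessel family. Schwab, Pereverzyev and Haltmeier \cite{SPH} restore $L^2$ convergence by letting $R\to\infty$. The usual estimates for Kaiser--Bessel functions, and for truncations of the Gaussians in \cite{MS}, give a saturation error that is exponentially small in $R$. They lead to radii of order $\log(1/h)$ for an algebraic rate. We know of no published result that determines the radius needed when all blobs are allowed.

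\subsection*{The critical radius}

Let $K=0.7642\ldots$ be the Landau--Ramanujan constant. For small $h$ put
\[
 \kappa=\begin{cases}K/\sqrt{\log\log(1/h)},&d=2,\\ 5/6,&d=3,\\ 1,&d\ge4,\end{cases}
 \qquad
 \Theta(s)=2\int_0^s\lceil t\rceil\,dt=\lceil s\rceil\bigl(2s+1-\lceil s\rceil\bigr).
\]
So $\Theta$ is the piecewise linear interpolant of $s(s+1)$ at the integers. We prove in Theorem~\ref{thm:main} that for fixed $s>0$ the critical radius for approximation order $s$ is, up to a factor $1+o(1)$,
\begin{equation}\label{eq:crit}
 R_s^\star(h)=\frac1\pi\sqrt{\kappa\,\Theta(s)\log(1/h)}.
\end{equation}

Our starting point is the Fourier description of shift-invariant approximation due to de Boor, DeVore and Ron \cite{BDR}: $\hat\psi$ has to be small on shells of width about $h$ around the spheres through the nonzero lattice points. A zero of multiplicity $m$ gains a factor $h^m$ on its shell, but the support radius limits the supply of zeros. One therefore has to find the best multiplicity for every sphere. The multiplicities we obtain decrease with the frequency and are governed by a nonlocal equation with a staircase nonlinearity. We do not solve this equation explicitly. An identity of Pohozaev type gives the one value of its solution that is needed, and produces the function $\Theta$.

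Describing extremal functions on discrete sets by constrained potentials is an idea of Rakhmanov \cite{rakh} and of Dragnev and Saff \cite{DS}. Fourier transforms that vanish on all lattice spheres also occur in the Steinhaus tiling problem \cite{KW}. The products of sinc functions used below are a classical device, associated with Ingham.

\subsection*{Outline}

Section~\ref{sec:analysis} establishes \eqref{eq:crit} and compares it with the radius needed by Kaiser--Bessel functions. Section~\ref{sec:appl} applies the result to \eqref{eq:nett}. Section~\ref{sec:concl} lists what remains open.

\section{Approximation analysis}\label{sec:analysis}

We write $\hat f(\xi)=\int f(r)e^{-2\pi i r\cdot\xi}\,dr$ and $\sinc z=\sin(\pi z)/(\pi z)$. Limits refer to $h\to0$ unless stated otherwise, and constants $c,C>0$ do not depend on $h$. We use the scaling
\[
 L=\log(1/h),\qquad T=\sqrt{L/(2\pi\kappa)},\qquad \tau_s=\sqrt{2\Theta(s)/\pi},
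\]
for which $2\pi R_s^\star(h)T=\tau_sL$. If $\psi$ is a blob of radius $R_s^\star(h)$, then
\begin{equation}\label{eq:profile}
 \hat\psi(\xi)=F(|\xi|/T),\qquad F(z)=\int\psi(r)\cos(2\pi Tzr_1)\,dr .
\end{equation}
The \emph{profile} $F$ is even, entire, of exponential type at most $\tau_sL$, and real and bounded on $\R$.

Recall from \cite{boas} that an entire function $E$ of type at most $\lambda$ with $|E|\le M$ on $\R$ satisfies $|E(z)|\le Me^{\lambda|\im z|}$, as well as Bernstein's inequality $|E^{(m)}|\le\lambda^mM$ on $\R$.

\subsection{The lattice radii}

Let $1=\rho_1<\rho_2<\cdots$ be the distinct lengths of the nonzero vectors of $\Z^d$, and set $x_j=\rho_j/T$.

\begin{lemma}[Distribution of the radii]\label{lem:radii}
For small $h$ the following hold.
\begin{enumerate}[label=(N\arabic*)]
\item\label{N1} $L^{-1}\#\{j\mid x_j\le x\}\to x^2/(2\pi)$ for every $x>0$. Moreover $\#\{j\mid x_j\le x\}\le CLx^{3/2}$ for $0<x\le1$.
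\item\label{N2} For fixed $A$, every interval of length $\ell\ge(\log L)^{-2}$ contains at most $C_AL\ell$ points $x_j\le A$.
\item\label{N3} If $1\le x\le L^2$ and $\ell=x/\log^4(Tx)$, then $[x,x+\ell]$ contains at least $cLx\ell$ points $x_j$.
\item\label{N4} $x_{j+1}-x_j\ge1/(2T^2x_{j+1})$. Every $t\ge1$ lies within $Ct^{-1/2}$ of some $\rho_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N(t)=\#\{j\mid\rho_j\le t\}$. The four and three squares theorems give $N(t)=\lfloor t^2\rfloor$ for $d\ge4$ and $N(t)=\frac56t^2+O(\log t)$ for $d=3$. For $d=2$, Landau's theorem with its asymptotic expansion (see \cite{serre}) states that, for certain constants $c_i$,
\[
 N(t)=\frac{t^2}{\sqrt{2\log t}}\Bigl(K+\sum_{i=1}^4\frac{c_i}{\log^it}+O(\log^{-5}t)\Bigr)\qquad(t\to\infty).
\]
Since $2\log T\sim\log L$, these formulas give \ref{N1}. They also give $N(t)/t\le C_AL/T$ for $t\le AT$, and $N(Tx)\ge cLx^2$ for $1\le x\le L^2$. In all dimensions they imply
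\[
 N(t+t/\log^4t)-N(t)\sim 2N(t)/\log^4t\qquad(t\to\infty).
\]
This proves \ref{N3}. Covering an interval by consecutive windows of this form proves \ref{N2}.

The first part of \ref{N4} holds because the $\rho_j^2$ are integers. For the second, take $a=\lfloor t\rfloor$ and $b=\lceil\sqrt{t^2-a^2}\,\rceil$. Then $0\le a^2+b^2-t^2\le C\sqrt t$.
\end{proof}

\subsection{The optimal multiplicities}

Let $H$ be the Hilbert transform, $Hw(x)=\frac1\pi\,\mathrm{p.v.}\!\int w(t)(x-t)^{-1}dt$, and let $\Lambda=H\partial_x$ be the Fourier multiplier $2\pi|\xi|$.

Suppose that $w\colon\R\to\R$ is even, bounded, $O(t^{-2})$ at infinity, and has integral zero. Then $p_w(z)=\frac1\pi\int\log|z-t|\,w(t)\,dt$ is continuous on $\mathbb C$, harmonic off $\R$, and tends to zero at infinity. On $\R$ its derivative is $Hw$, so that $\hat p_w=-\hat w/(2\pi|\xi|)$. Using $|\hat w(\xi)|\le C|\xi|^{1/2}\int|t|^{1/2}|w|$ for $|\xi|\le1$, and the Cauchy--Schwarz inequality for $|\xi|>1$, we get
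\begin{equation}\label{eq:pw}
 \sup_\R|p_w|\le C\Bigl(\|w\|_{L^2}+\int|t|^{1/2}|w(t)|\,dt\Bigr).
\end{equation}
We also use the identities
\begin{equation}\label{eq:logs}
 \frac1\pi\int_0^\infty\log\Bigl|1-\frac{z^2}{t^2}\Bigr|\,w(t)\,dt=p_w(z)-p_w(0),\qquad
 \frac1\pi\int_0^\infty\log\Bigl|1-\frac{z^2}{t^2}\Bigr|\,dt=|\im z|.
\end{equation}

In the next lemma, $\nu(x)$ will be the mean multiplicity of the zeros placed near $x$. The resulting profile will have size about $h^{u(0)-u(x)}$ away from these zeros.

\begin{lemma}[Limit problem]\label{lem:model}
Let $s>0$, $\tau=\tau_s$ and $0<\eps<1$. There are continuous functions $u,\nu\colon[0,\infty)\to[0,\infty)$, with $u$ nonincreasing, such that
\[
 G(x)=x\nu(x),\qquad U(z)=\frac1\pi\int_0^\infty\log|1-z^2/t^2|\,G(t)\,dt
\]
have the following properties.
\begin{enumerate}[label=(\alph*)]
\item $G(x)=\tau+O(x^{-2})$ as $x\to\infty$, and $\int_0^\infty(G-\tau)=0$.
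\item $U(x)=u(x)-u(0)$ for $x\ge0$, and $U(z)\ge\tau|\im z|-u(0)$ for $z\in\mathbb C$.
\item $u-\eps\le\lfloor\nu\rfloor\le\lceil\nu\rceil\le u+1$, and $u(x)<\eps$ for large $x$.
\item $s\le u(0)\le s+\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\ge0$ let $b(t)=\eps^{-1}\int_{t-\eps}^t\lceil t'\rceil\,dt'$. This function is nondecreasing and $\eps^{-1}$-Lipschitz. It equals $t/\eps$ on $[0,\eps]$ and satisfies $\lceil t-\eps\rceil\le b(t)\le\lceil t\rceil$. Let $B>\max\{1,\tau\}$, to be fixed below, and put $a(x)=\min\{|x|,B\}$ and $\mu=B/\eps$. We solve
\begin{equation}\label{eq:model}
 \Lambda u+a\,b(u)=\tau\qquad\text{on }\R .
\end{equation}

\emph{Step 1: existence.} Let $\mathcal P_y(x)=y/(\pi(x^2+y^2))$. The kernel of $(\Lambda+\mu)^{-1}$ is $N_\mu=\int_0^\infty e^{-\mu y}\mathcal P_y\,dy$. It is positive, even, decreasing in $|x|$ and $O(x^{-2})$, and it has integral $1/\mu$. The map
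\[
 \mathcal Ku=N_\mu*\bigl(\tau+\mu u-a\,b(u)\bigr)
\]
is order preserving on bounded nonnegative functions, because $t\mapsto\mu t-a(x)b(t)$ is nonnegative and nondecreasing. It also preserves the property of being even and nonincreasing in $|x|$, since convolutions of such functions are again of this kind.

The function $\Lambda\mathcal P_2=(4-x^2)/(\pi(4+x^2)^2)$ is bounded, and positive on $[-1,1]$. Choose $c_2$ with $c_2\Lambda\mathcal P_2\ge\tau$ on $[-1,1]$, and then $c_1$ with $b(c_1)\ge\tau+c_2\|\Lambda\mathcal P_2\|_\infty$. Then $\bar u=c_1+c_2\mathcal P_2$ does not depend on $B$ and satisfies $\Lambda\bar u+a\,b(\bar u)\ge\tau$. Hence $\mathcal K\bar u\le\bar u$. The iterates $\mathcal K^i0$ therefore increase to a fixed point $u\le\bar u$, which is continuous, even and nonincreasing in $|x|$.

\emph{Step 2: properties (a)--(c).} Letting $x\to\infty$ in $u=\mathcal Ku$ gives $B\,b(u(\infty))=\tau$, so $u(\infty)=\tau/\mu<\eps$. Put $G=a\,b(u)$ and $v=u-\tau/\mu\ge0$. Then $\mu u-G$ has compact support and $v=N_\mu*(\mu u-G)$. It follows that $v=O(x^{-2})$, $v\in H^1(\R)$ and
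\[
 \Lambda v=\tau-G .
\]
For large $|x|$ we have $G-\tau=\mu v$. Thus $G-\tau$ is $O(x^{-2})$ and belongs to $H^1(\R)$, and so $v\in H^2(\R)$. The Fourier transform of $G-\tau$ is $-2\pi|\xi|\hat v$, which vanishes at the origin. This proves (a) and shows that $p_{G-\tau}=v$ on $\R$. By the maximum principle $p_{G-\tau}\ge0$ on $\mathbb C$, and (b) follows from \eqref{eq:logs}.

Test $\Lambda v=\tau-G$ with the translate to $[B-1,B]$ of a fixed smooth probability density $\phi$ supported in $[0,1]$. This gives
\[
 (B-1)\,b(u(B))\le\tau+\|\bar u\|_\infty\|\Lambda\phi\|_{L^1}.
\]
We fix $B$ so large that $b(u(B))<1$, that is, $u(B)<\eps$. Now $\nu(x)=b(u(x))\min\{1,B/x\}$. On $[0,B]$ we have $\lceil u-\eps\rceil\le\nu\le\lceil u\rceil$. On $[B,\infty)$ we have $0\le\nu<1$ and $0\le u<\eps$. This proves (c).

\emph{Step 3: the value at the origin.} The function $u'$ is odd and lies in $H^1(\R)$, and $Hu'=\tau-G$. In particular $u'(0)=0$ and $Hu'(0)=\tau$. We apply Cotlar's identity $(Hw)^2=w^2+2H(wHw)$ \cite[Section~5.1]{graf} to $w=u'$. All terms lie in $H^1(\R)$ and are H\"older continuous, so we may evaluate at $0$. The result is
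\[
 \tau^2=2H\bigl(u'(\tau-G)\bigr)(0)=2\tau^2+\frac4\pi\int_0^\infty u'(t)\,\frac{G(t)}t\,dt .
\]
Since $\pi\tau^2/2=\Theta(s)$, this says that
\[
 \Theta(s)=-2\int_0^\infty u'(t)\,b(u(t))\min\{1,B/t\}\,dt .
\]
As $u'\le0$, the right-hand side lies between $2\int_{u(B)}^{u(0)}b$ and $2\int_0^{u(0)}b$. The second quantity is at most $\Theta(u(0))$. If $u(0)\ge\eps$, the first is at least $2\int_\eps^{u(0)}\lceil t-\eps\rceil\,dt=\Theta(u(0)-\eps)$. Because $\Theta$ is strictly increasing, (d) follows.
\end{proof}

Given $u$ and $\nu$, we define integer multiplicities by
\[
 m_j=\Bigl\lfloor\sum_{i\le j}\nu(x_i)\Bigr\rfloor-\Bigl\lfloor\sum_{i<j}\nu(x_i)\Bigr\rfloor .
\]
Then $m_j$ equals $\lfloor\nu(x_j)\rfloor$ or $\lceil\nu(x_j)\rceil$, and therefore
\begin{equation}\label{eq:mult}
 u(x_j)-\eps\le m_j\le u(x_j)+1 .
\end{equation}
The right inequality will give the lower bound for the radius, and the left one the construction. For $A>0$ let
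\[
 U_A(z)=\frac1\pi\int_0^A\log|1-z^2/t^2|\,G(t)\,dt .
\]

\begin{lemma}[Discrete potentials]\label{lem:disc}
Fix $A>0$. For $x_j\le A$ and $1\le i\le m_j$ let $\zeta_{j,i}$ be real with $|\zeta_{j,i}-x_j|\le h$, and put $P(z)=\prod_{j,i}(1-z^2/\zeta_{j,i}^2)$. For $\re z\ge0$ let $x_{j(z)}$ be nearest to $z$ among the points $x_j\le A$. Then
\[
 |P(z)|=e^{LU_A(z)+o(L)}\prod_i|z-\zeta_{j(z),i}|,
\]
uniformly for bounded $z$ with $\re z\ge0$ and uniformly in the choice of the $\zeta_{j,i}$.
\end{lemma}

\begin{proof}
The partial sums of $m_j$ and of $\nu(x_j)$ differ by less than one. By \ref{N1}, the measures $L^{-1}\sum\delta_{\zeta_{j,i}}$ converge weakly to $\pi^{-1}G\,dt$ on $[0,A]$. Write
\[
 \log|P(z)|=\sum_\zeta\bigl(\log|z-\zeta|+\log|z+\zeta|-2\log\zeta\bigr),
\]
and replace each $\log|\cdot|$ by $\log\max\{|\cdot|,\varrho\}$ with $\varrho>0$ fixed. After division by $L$, the truncated sum converges locally uniformly to the truncated integral, by equicontinuity. That integral differs from $U_A(z)$ by $O(\varrho)$.

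Set aside the boundedly many terms $\log|z-\zeta_{j(z),i}|$. By \ref{N4} and $x_1=1/T$, all other distances in the sum are at least $L^{-2}$. By \ref{N2}, at most $CL\max\{t,(\log L)^{-2}\}$ of them are smaller than $t$. So truncation changes the sum of these terms by at most
\[
 CL\int_{L^{-2}}^\varrho\max\{t,(\log L)^{-2}\}\,\frac{dt}t\le C\varrho L+O(L/\log L).
\]
Letting first $h\to0$ and then $\varrho\to0$ proves the claim.
\end{proof}

\subsection{Lower bound}

We show that $\hat\psi$ cannot be too small near all nonzero lattice points. The estimate allows arbitrary measurable sets of frequency offsets. This is what later yields statements about individual functions.

\begin{proposition}[Aliasing inequality]\label{prop:lower}
Let $0<s_0<\sigma$ and $C_0\ge1$, and let $h$ be sufficiently small. Then every blob $\psi$ of radius $R^\star_{s_0}(h)$ and every measurable $S\subseteq B_{C_0h}$ with $|S|\ge h^d/C_0$ satisfy
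\begin{equation}\label{eq:alias}
 \sup_{|\xi|\le C_0h}|\hat\psi(\xi)|\le h^{-\sigma}\sup\bigl\{|\hat\psi(k+\xi)|\bigm| k\in\Z^d\setminus\{0\},\ \xi\in S\bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
The supremum on the right is positive by analyticity, and we normalize it to $1$. Choose $s_0<s_1<s_2$ and $\eps\in(0,1)$ with $s_2+3\eps<\sigma$, and write $\tau'=\tau_{s_1}<\tau=\tau_{s_2}$. Apply Lemma~\ref{lem:model} to $(s_2,\eps)$. Let $F$ be the profile of $\psi$.

For every $j$ pick $k_j\in\Z^d$ with $|k_j|=\rho_j$, and set $I_j=\{|k_j+\xi|/T\mid\xi\in S\}$. Then $I_j\subseteq[x_j-h,x_j+h]$ and $|F|\le1$ on $I_j$. On $B_{C_0h}$, the derivative of $|k_j+\xi|$ in the direction of $k_j$ is at least $1/2$. So the set of $\xi\in B_{C_0h}$ for which $|k_j+\xi|$ lies in a given interval of length $\ell$ has measure at most $C\ell h^{d-1}$. Since the $m_j$ are bounded, we can successively choose $\zeta_{j,1},\dots,\zeta_{j,m_j}\in I_j$ at mutual distance at least $ch/T$.

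To control high frequencies we use the multiplier
\[
 W(z)=\prod_{i=0}^{\lceil3\log_2L\rceil}\sinc(2^{-i}z)^{\lceil2^iL/\log^2L\rceil}.
\]
It has type $O(L/\log L)$, and $|W|\le W(0)=1$ on $\R$. The factor with $2^i\le x<2^{i+1}$ shows that
\begin{equation}\label{eq:W}
 |W(x)|\le\exp\bigl(-xL/(2\log^2L)\bigr)\qquad(1\le x\le L^3).
\end{equation}
The function $E=FW$ has type at most $\tau'L$ and tends to zero along $\R$. Let $M=\max_\R|E|=|E(\bar x)|$ with $\bar x\ge0$. Bernstein's inequality gives $W\ge1/2$ on $[0,h]$. It is therefore enough to prove $M\le h^{-\sigma}/2$. We distinguish three cases, with a constant $x_*\ge2$ that is chosen in the second.

\emph{Case 1: $\bar x\ge L^2$.} By \ref{N4}, some $I_j$ has a point at distance $o(1/L)$ from $\bar x$. Bernstein's inequality gives $M\le1+o(1)M$, so $M\le2$.

\emph{Case 2: $x_*\le\bar x\le L^2$.} Let $\ell=\bar x/\log^4(T\bar x)$ and $m=\lceil11\tau'L\ell\rceil$. If $x_*$ is large enough, \ref{N3} provides $m$ points $x_j$ in $[\bar x,\bar x+\ell]$. Take one point from each corresponding $I_j$. These points lie within $2\ell$ of $\bar x$, and by \ref{N4} their mutual distances are at least $L^{-4}$.

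Interpolate $E$ at these points by a polynomial of degree less than $m$. By Bernstein's inequality, the interpolation error at $\bar x$ is at most
\[
 M(2\ell\tau'L)^m/m!\le M(2e/11)^m\le M/2 .
\]
Each Lagrange basis polynomial has modulus at most $L^{7m}$ at $\bar x$. By \eqref{eq:W}, the interpolant at $\bar x$ is therefore bounded by
\[
 m\exp\bigl(C\bar xL/\log^3L-c\bar xL/\log^2L\bigr)\le1 .
\]
Again $M\le2$.

\emph{Case 3: $\bar x\le x_*$.} Fix $y$ with $(\tau-\tau')y\ge u(0)+3$. For $A>\max\{x_*,y\}$ let $\Gamma$ be the boundary of $\{|z|\le\sqrt2A,\ |\im z|\le y\}$. If $|z|\le\sqrt2A$ and $t\ge A$, then
\[
 |1-z^2/t^2|^2=1+\frac{4(\im z)^2}{t^2}-\frac{|z|^2(2t^2-|z|^2)}{t^4}\le1+\frac{4(\im z)^2}{t^2}.
\]
Hence $U_A(z)\ge U(z)-C(\im z)^2/A$ for $|z|\le\sqrt2A$, with $C$ independent of $A$. On the circle $|z|=\sqrt2A$, the quantity $|1-z^2/t^2|$ is at least $1$ for $t\le A$ and at least $7$ for $t\le A/2$. So $U_A\ge cA$ there for large $A$. Finally, $U_A\to U$ locally uniformly as $A\to\infty$. By Lemma~\ref{lem:model}(b) we can thus fix $A$ such that
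\[
 U_A\ge\tau'y+2\ \text{ on }\Gamma,\qquad U_A\le\eps\ \text{ on }[0,x_*],\qquad U_A\ge u-u(0)\ \text{ on }[0,A].
\]

Let $P$ be the polynomial of Lemma~\ref{lem:disc} for the points $\zeta_{j,i}$ chosen above. Its $O(L)$ zeros are simple, and $|E|\le1$ at each of them. The lemma and the right inequality in \eqref{eq:mult} give
\[
 L^{-1}\log|P'(\pm\zeta_{j,i})|\ge u(x_j)-u(0)-(m_j-1)-o(1)\ge-u(0)-o(1).
\]
The lemma also shows that $|P(\bar x)|$ and all quotients $|P(\bar x)/(\bar x\pm\zeta_{j,i})|$ are at most $e^{\eps L+o(L)}$. By the residue theorem,
\[
 E(\bar x)=\sum_{P(\zeta)=0}\frac{E(\zeta)P(\bar x)}{P'(\zeta)(\bar x-\zeta)}+\frac1{2\pi i}\int_\Gamma\frac{E(z)P(\bar x)}{P(z)(z-\bar x)}\,dz .
\]
On $\Gamma$ we have $|E|\le Me^{\tau'yL}$ and $|P|\ge e^{(\tau'y+2)L-o(L)}$. Therefore
\[
 M\le e^{(u(0)+\eps)L+o(L)}+Me^{(\eps-2)L+o(L)}.
\]
Since $u(0)+\eps\le s_2+2\eps<\sigma$, we obtain $M\le h^{-\sigma}/2$ for small $h$.
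\end{proof}

\begin{lemma}[Collapse below the critical radius]\label{lem:collapse}
Let $s>0$ and $h_n\to0$, and let $\psi_n$ be blobs of radius $R_n$ with $\limsup R_n/R_s^\star(h_n)<1$. Let $g_n\in V_{h_n}(\psi_n)$ be bounded in $L^2$. If, for $p=2$ or for $p=\infty$,
\[
 \|\hat g_n\|_{L^p(\{|\omega|\ge1/(2h_n)\})}=O(h_n^s),
\]
then $g_n\rightharpoonup0$ in $L^2$.
\end{lemma}

\begin{proof}
Every $g\in V_h(\psi)$ satisfies
\begin{equation}\label{eq:fiber}
 \hat g(\omega+k/h)\,\hat\psi(h\omega)=\hat g(\omega)\,\hat\psi(h\omega+k)\qquad\text{for }k\in\Z^d\text{ and a.e. }\omega .
\end{equation}
Indeed, this holds for each translate of $\psi(\cdot/h)$ and passes to sums and $L^2$ limits.

Since $(\hat g_n)$ is bounded in $L^2$, it suffices to show that it tends to zero locally in measure. Suppose it does not. Then there are $C_0\ge1$ and, along a subsequence, sets $E_n\subseteq B_{C_0}$ with $|E_n|\ge2/C_0$ on which $|\hat g_n|\ge1/C_0$. For large $n$ the balls $B_{C_0}+k/h_n$ are disjoint. After removing from $E_n$ a set of measure at most $1/C_0$, we may assume that \eqref{eq:fiber} and $\sup_{k\ne0}|\hat g_n(\omega+k/h_n)|\le Ch_n^s$ hold for all $\omega\in E_n$. For $p=2$ this uses Chebyshev's inequality. Consequently
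\[
 |\hat\psi_n(k+\xi)|\le Ch_n^s|\hat\psi_n(\xi)|\qquad(k\ne0,\ \xi\in h_nE_n).
\]
Choose $s_0<\sigma<s$ such that $R_n\le R^\star_{s_0}(h_n)$ for large $n$. Proposition~\ref{prop:lower} with $S=h_nE_n$ forces $\hat\psi_n$ to vanish on $B_{C_0h_n}$ for large $n$. By analyticity $\psi_n=0$, a contradiction.
\end{proof}

\subsection{Construction of blobs}

\begin{proposition}[Blobs of order $s$]\label{prop:upper}
Let $0<s<s_0$. For all small $h$ there is a $C^\infty$ blob $\psi$ of radius $R^\star_{s_0}(h)$ such that $|\hat\psi|\le\hat\psi(0)=1$, $\hat\psi\ge L^{-C}$ on $B_{0.9}$, and, for every $N$,
\begin{align}
 |\hat\psi(\xi)|&\le C_N(1+|\xi|)^{-N}&&(\xi\in\R^d),\label{eq:decay}\\
 |\hat\psi(k+\xi)|&\le C_N|k|^{-N}\max\{h,|\xi|\}^s\,\hat\psi(\xi)&&(k\in\Z^d\setminus\{0\},\ |\xi|\le1/2).\label{eq:SF}
\end{align}
\end{proposition}

\begin{proof}
Choose $s_1\in(s,s_0)$ and $\eps\in(0,1)$ with $s+2\eps\le s_1$. Apply Lemma~\ref{lem:model} to $(s_1,\eps)$, so that $\tau=\tau_{s_1}$ and $u(0)\ge s+2\eps$.

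\emph{Step 1: parameters.} By \ref{N1} and partial summation, $\pi\sum_{x_j\le\eta}m_j/x_j\le C_1\sqrt\eta\,L$ for $\eta\le1$. Fix $\eta\in(0,1)$ with $\tau+C_1\sqrt\eta<\tau_{s_0}$ and $u(\eta)\ge s+\eps$. By \eqref{eq:mult}, $m_j\ge s$ whenever $x_j\le\eta$. Put $c_0=\eta^2\log2/(16\pi)$.

For $A>0$ let $A'=\tau^{-1}\int_0^AG$ and
\[
 \tilde U(x)=U_A(x)-\frac\tau\pi\int_0^{A'}\log|1-x^2/t^2|\,dt .
\]
By Lemma~\ref{lem:model}(a), $A-A'=O(1/A)$, and $w(t)=G(|t|)1_{\{|t|>A\}}-\tau1_{\{|t|>A'\}}$ has integral zero. By \eqref{eq:logs}, $U-\tilde U=p_w-p_w(0)$ on $\R$. By \eqref{eq:pw}, this is $O(A^{-1/2})$ uniformly. Fix $A>\eta$ such that $|U-\tilde U|\le c_0$ on $\R$, $u(A)<\eps$ and $A'>\eta$.

\emph{Step 2: the profile.} Let $P(z)=\prod_{x_j\le A}(1-z^2/x_j^2)^{m_j}$ have degree $2D$, and let $e_l=\pi l/(\tau L)$. Then $e_D\to A'$. Put $\varphi(z)=\sinc(z)/(1-z^2)=\prod_{l\ge2}(1-z^2/l^2)$. On $\R$ we have $|\varphi|\le1$, and $|\varphi(t)|\le1/2$ for $|t|\ge1$. Define
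\[
 F_0(z)=P(z)\prod_{l>D}\Bigl(1-\frac{z^2}{e_l^2}\Bigr)\prod_{x_j\le\eta}\varphi(z/x_j)^{m_j}.
\]
The middle product equals $\sin(\tau Lz)/(\tau LzQ(z))$, where $Q(z)=\prod_{l\le D}(1-z^2/e_l^2)$. So $F_0$ has type at most $(\tau+C_1\sqrt\eta)L$.

We claim that, uniformly for $x\ge\eta/2$,
\begin{equation}\label{eq:F0}
 |F_0(x)|\le h^{u(0)-u(x)+c_0-o(1)} .
\end{equation}
We also claim that the factor $|x-x_j|^{m_j}$ may be added on the right if $x_j\le A$ and $|x-x_j|\le1$.

The proof of Lemma~\ref{lem:disc} applies equally to the equidistant zeros of $Q$. The factor $|x-e_l|$ from the nearest zero is absorbed by $|\sin(\tau Lx)|\le\tau L|x-e_l|$. For bounded $x\ge\eta/2$, the product of the first two factors of $F_0$ is therefore at most $e^{L\tilde U(x)+o(L)}$ in modulus. The additional factor $|x-x_j|^{m_j}$ comes from Lemma~\ref{lem:disc} if $j=j(x)$, and is $e^{o(L)}$ otherwise.

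For $x\ge2\max\{A,A'\}+2$ write $\log|1-x^2/t^2|=\log(1-t^2/x^2)-2\log t+2\log x$. The terms $\log x$ cancel in $\tilde U$ and in $\log|P/Q|$, and the functions $t\mapsto\log(1-t^2/x^2)$ are equicontinuous. So the same bound holds uniformly in this range.

For $x\ge\eta/2$, the last product in $F_0$ has modulus at most $2^{-\#\{j\mid x_j\le\eta/2\}}=h^{2c_0+o(1)}$. Since $\tilde U\le u-u(0)+c_0$, both claims follow.

For $0\le x\le\eta$ we regroup the factors as
\begin{equation}\label{eq:low}
 F_0(x)=F_1(x)\prod_{x_i\le\eta}\sinc(x/x_i)^{m_i}.
\end{equation}
Here $F_1$ is a product of factors $1-x^2/\zeta^2$ with $\zeta>\eta$, so it is positive and decreasing on $[0,\eta]$. Together with \eqref{eq:F0} this gives $|F_0|\le1$ on $\R$.

Moreover $F_0(t/T)=\prod(1-t^2/\lambda^2)$, where all positive zeros $\lambda$ are at least $1$. Since $\rho_j^2\ge j$,
\[
 \sum\lambda^{-2}\le C\sum_{x_j\le A}\rho_j^{-2}+CL/T^2=O(\log L).
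\]
Hence $F_0(t/T)\ge L^{-C}$ for $0\le t\le0.9$.

\emph{Step 3: the aliasing estimate.} Let $|k|=\rho_j$, $|\xi|\le1/2$, $\theta=\max\{h,|\xi|\}$, $t=|k+\xi|$ and $x=t/T$. Then $|x-x_j|\le|\xi|/T$. We show that
\begin{equation}\label{eq:ratio}
 |F_0(x)|\le C\theta^sF_0(|\xi|/T).
\end{equation}

Suppose first that $x\ge\eta/2$. Let $m=m_j$ if $x_j\le A$, and $m=0$ otherwise. In both cases $m\ge u(x_j)-\eps$. The function $u$ is uniformly continuous, $u\le u(0)$ and $h\le\theta$. So \eqref{eq:F0} with its additional factor gives
\[
 |F_0(x)|\le h^{c_0/2}\,\theta^{u(0)-u(x_j)+m}\le h^{c_0/2}\theta^s .
\]
This implies \eqref{eq:ratio}, because $F_0(|\xi|/T)\ge L^{-C}$.

Now let $x<\eta/2$. Then $x_j\le\eta$ and $t\ge1/2\ge|\xi|$. We have $|\sinc t_2|\le\sinc t_1$ whenever $0\le t_1\le1/2$ and $t_2\ge t_1$. So no factor in \eqref{eq:low} has larger modulus at $x$ than at $|\xi|/T$. For $i=j$ we have the better bound
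\[
 |\sinc(t/\rho_j)|\le|t-\rho_j|/t\le2|\xi|\le\pi|\xi|\sinc(|\xi|/\rho_j).
\]
Since $s\le m_j\le u(0)+1$, we obtain \eqref{eq:ratio} again.

\emph{Step 4: the blob.} The function $\chi(t)=\prod_{i\ge1}\sinc(2^{-i}t)$ has type at most $\pi$. On $\R$ it is bounded by $\chi(0)=1$ and decays faster than any power, and it is positive on $[0,1]$. Let $F(z)=F_0(z)\chi(Tz)$ and $\hat\psi(\xi)=F(|\xi|/T)$. Since $T=o(L)$, the type of $F$ is at most $\tau_{s_0}L$.

As $F$ is even, $\hat\psi$ extends to the entire function $F(\sqrt{\zeta\cdot\zeta}/T)$ on $\mathbb C^d$. This extension is bounded by $\exp(2\pi R^\star_{s_0}(h)|\im\zeta|)$, because $|\im\sqrt{\zeta\cdot\zeta}|\le|\im\zeta|$. By the Paley--Wiener--Schwartz theorem, $\psi$ is supported in the ball of radius $R^\star_{s_0}(h)$. It is real and radial. The stated bounds follow from Steps 2 and 3 and the properties of $\chi$, and \eqref{eq:decay} shows that $\psi$ is smooth.
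\end{proof}

\subsection{The critical radius}

\begin{theorem}[Critical radius for order $s$]\label{thm:main}
Let $d\ge2$, $s>0$, $h_n\to0$ and $R_n>0$.
\begin{enumerate}[label=(\alph*)]
\item If $\liminf R_n/R_s^\star(h_n)>1$, there are $C^\infty$ blobs $\psi_n$ of radius $R_n$ and a constant $C$ such that
\begin{equation}\label{eq:order}
 \dist_{L^2}\bigl(f,V_{h_n}(\psi_n)\bigr)\le Ch_n^s\|f\|_{H^s}\qquad\text{for all }f\in H^s(\R^d)\text{ and all }n .
\end{equation}
\item If $\limsup R_n/R_s^\star(h_n)<1$, then for all blobs $\psi_n$ of radius $R_n$ and every $f\in H^s(\R^d)\setminus\{0\}$,
\[
 h_n^{-s}\dist_{L^2}\bigl(f,V_{h_n}(\psi_n)\bigr)\to\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) It suffices to consider large $n$. Choose $s_0>s$ with $R^\star_{s_0}(h_n)\le R_n$ for large $n$, and let $\psi$ be the blob of Proposition~\ref{prop:upper} for $h=h_n$. Given $f$, define $g$ by
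\[
 \hat g(\omega+k/h)=\hat f(\omega)\,\frac{\hat\psi(h\omega+k)}{\hat\psi(h\omega)}\qquad(|h\omega|<1/2,\ k\in\Z^d),
\]
and $\hat g=0$ elsewhere. Then $\hat g$ is the product of $\hat\psi(h\,\cdot)$ with a locally square integrable $h^{-1}\Z^d$-periodic function, so $g\in V_h(\psi)$. By \eqref{eq:SF},
\[
 \|f-g\|_{L^2}^2\le2\int_{|h\omega|\ge1/2}|\hat f|^2\,d\omega+C\int\max\{h,h|\omega|\}^{2s}|\hat f|^2\,d\omega\le Ch^{2s}\|f\|_{H^s}^2 .
\]

(b) Otherwise there are, along a subsequence, $g_n\in V_{h_n}(\psi_n)$ with $\|f-g_n\|_{L^2}=O(h_n^s)$. Since $f\in H^s$, Lemma~\ref{lem:collapse} applies with $p=2$. It gives $g_n\rightharpoonup0$, so $f=0$.
\end{proof}

\begin{remark}[Stability]
For $d\in\{2,3\}$ the cube $[-\frac12,\frac12]^d$ lies in $B_{0.9}$. The blobs of Proposition~\ref{prop:upper} then satisfy $L^{-C}\le\sum_k|\hat\psi(\xi+k)|^2\le C$ for all $\xi$. Their translates thus form a Riesz basis whose condition number is at most a power of $\log(1/h)$.
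\end{remark}

We next compare with the Kaiser--Bessel blob of order $m\ge0$, taper $\gamma>0$ and radius $R$. It is a multiple of $(1-|r|^2/R^2)^{m/2}I_m(\gamma\sqrt{1-|r|^2/R^2})$ on $B_R$.

\begin{proposition}[Kaiser--Bessel blobs]
Suppose that \eqref{eq:order} holds for Kaiser--Bessel blobs of a fixed order $m$, with arbitrary tapers $\gamma_n$ and radii $R_n$. Then $\liminf R_n/\log(1/h_n)\ge s/(2\pi)$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}(b), $R_n\to\infty$. We drop the index $n$. Apply \eqref{eq:order} and \eqref{eq:fiber} to functions $f$ whose Fourier transforms are indicators of shrinking balls about $0$. This gives $|\hat\psi(k)|\le Ch^s\hat\psi(0)$ for all $k\ne0$.

By \cite{lewitt}, up to normalization,
\[
 \hat\psi(\xi)=\mathcal J\bigl(2\pi R\sqrt{|\xi|^2-a^2}\bigr),\qquad \mathcal J(t)=\Gamma(\lambda+1)(2/t)^\lambda J_\lambda(t),
\]
where $a=\gamma/(2\pi R)$ and $\lambda=m+d/2$. The function $\mathcal J$ is the characteristic function of a symmetric probability measure on $[-1,1]$. So $\log\mathcal J(it)$ has derivative in $[0,1]$ for $t\ge0$.

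If $a\ge1$, it follows that $\hat\psi(k)/\hat\psi(0)\ge e^{-2\pi R(a-\sqrt{a^2-1})}\ge e^{-2\pi R}$ for $|k|=1$.

If $a<1$, then $\hat\psi(0)\le e^{2\pi R}$. By \ref{N4}, the arguments of $\mathcal J$ that belong to consecutive radii in $[R^3,2R^3]$ differ by $O(R^{-1/2})$. The asymptotics of $J_\lambda$ for large arguments therefore give some $k\neq0$ with $|\hat\psi(k)|\ge R^{-C}$.

In both cases $R^{-C}e^{-2\pi R}\le Ch^s$, which proves the claim.
\end{proof}

\section{Application to discrete NETT}\label{sec:appl}

\subsection{Setting}

Let $d=2$, let $\Omega$ be the open unit disc, and extend functions in $\X=L^2(\Omega)$ by zero. For an integer $q\ge1$ let $\TV^q(f)=|D^qf|(\R^2)\in[0,\infty]$.

\begin{assumption}[NETT with blobs]\label{ass}\mbox{}
\begin{enumerate}[label=(A\arabic*)]
\item $\Ao$ is a bounded linear operator from $\X$ to a Hilbert space $\Y$, and $\mathcal D(y_1,y_2)=\|y_1-y_2\|^2$.
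\item $\reg(f)=\|f-\Phi(f)\|^2+\beta\TV^q(f)$, where $\beta>0$ and the network $\Phi\colon\X\to\X$ is continuous and weakly sequentially continuous.
\item $h_n\to0$, and $\psi_n$ is a blob of radius $R_n$. The space $\X_n$ is spanned by those $\psi_n(\cdot/h_n-k)$, $k\in\Z^2$, that are supported in $\overline\Omega$.
\end{enumerate}
\end{assumption}

For $q=1$ this is the form of regularizer proposed in \cite{AH}. For a solution $f^+$ with $\reg(f^+)<\infty$, the convergence theorem of \cite{AH} makes four hypotheses on the discretization. They ask for elements $g_n\in\X_n$ such that, for every $M>0$ and $\mathbb D_{n,M}=\{g\in\X_n\mid\reg_n(g)\le M\}$:
\begin{enumerate}[label=(C\arabic*)]
\item $\reg_n(g_n)\to\reg(f^+)$;
\item $\reg_n-\reg\to0$ uniformly on $\mathbb D_{n,M}$;
\item $\mathcal D(\Ao_ng_n,\Ao f^+)\to0$;
\item $\mathcal D(\Ao_ng,\Ao f^+)-\mathcal D(\Ao g,\Ao f^+)\to0$ uniformly for $g\in\mathbb D_{n,M}$.
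\end{enumerate}

\subsection{Consistency and collapse}

In the present setting the critical radius is
\[
 R_q^\star(h)=\frac{\sqrt{Kq(q+1)}}{\pi}\,\frac{(\log(1/h))^{1/2}}{(\log\log(1/h))^{1/4}} .
\]

\begin{theorem}[Critical radius for discrete NETT]\label{thm:nett}
Let Assumptions~\ref{ass} hold.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\liminf R_n/R_q^\star(h_n)>1$. Then the blobs can be chosen, independently of $\Ao$ and $\Phi$, so that (C1)--(C4) hold with $\Ao_n=\Ao$ and $\reg_n=\reg$ for every $f^+$ with $\reg(f^+)<\infty$.
\item Suppose that $\limsup R_n/R_q^\star(h_n)<1$, and let the blobs be arbitrary. If $\reg(f^+)<\infty$ and $\Ao f^+\ne0$, then no choice of $\Ao_n$ and $\reg_n$ satisfies (C1)--(C4). Moreover, for fixed $y\in\Y$ and $\alpha>0$, the minimizers of $\|\Ao g-y\|^2+\alpha\reg(g)$ over $\X_n$ converge weakly to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
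(a) Choose $q<s<s_0$ with $R^\star_{s_0}(h_n)\le R_n$ for large $n$, and take the blobs of Proposition~\ref{prop:upper}. Write $h=h_n$ and $\psi=\psi_n$. First let $f\in C_c^\infty(\Omega)$ and put
\[
 g_n=\sum_kf(hk)\,\psi(\cdot/h-k).
\]
Since $hR^\star_{s_0}(h)\to0$, we have $g_n\in\X_n$ for large $n$. Poisson summation gives $\hat g_n(\omega)=\hat\psi(h\omega)\Sigma_h(\omega)$ with $\Sigma_h(\omega)=\sum_l\hat f(\omega+l/h)$.

On the square $Q_h=[-\frac1{2h},\frac1{2h}]^2$ we have $|\Sigma_h(\omega)|\le C_N(1+|\omega|)^{-N}$ for every $N$, and $\Sigma_h\to\hat f$ pointwise. Also $|\hat\psi|\le1$, and $\hat\psi(h\omega)\to1$ by Bernstein's inequality. By dominated convergence, the part of $g_n$ with frequencies in $Q_h$ tends to $f$ in $H^q$.

For $\omega\in Q_h$ and $k\ne0$ we use \eqref{eq:SF} if $|h\omega|\le1/2$, and \eqref{eq:decay} otherwise. This gives
\[
 |\hat g_n(\omega+k/h)|\le C_N\,h^s|k|^{-N}(1+|\omega|)^{s-N}.
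\]
So the remaining part of $g_n$ has $H^q$ norm $O(h^{s-q})$. Hence $g_n\to f$ in $H^q$. As all supports lie in $\overline\Omega$, also $\TV^q(g_n)\to\TV^q(f)$.

Now let $\reg(f^+)<\infty$. Shrinking the support by a dilation and then mollifying gives $f_i\in C_c^\infty(\Omega)$ with $f_i\to f^+$ in $L^2$ and $\TV^q(f_i)\to\TV^q(f^+)$. A diagonal choice yields $g_n\in\X_n$ with $g_n\to f^+$ and $\TV^q(g_n)\to\TV^q(f^+)$. Continuity of $\Phi$ and $\Ao$ gives (C1) and (C3). Conditions (C2) and (C4) are trivial.

(b) Let $g_n\in\X_n$ be any sequence for which $\reg(g_n)$ is bounded. The Sobolev and Poincar\'e inequalities give $\|g_n\|_{L^2}\le C\TV^q(g_n)$. Furthermore $|\hat g_n(\omega)|\le C|\omega|^{-q}\TV^q(g_n)$. Lemma~\ref{lem:collapse} with $s=q$ and $p=\infty$ shows that $g_n\rightharpoonup0$.

If (C1)--(C4) held, then $\reg(g_n)$ would be bounded for large $n$ by (C1) and (C2), and $\Ao g_n\to\Ao f^+$ by (C3) and (C4). This would force $\Ao f^+=0$. Finally, the minimizers exist by coercivity and lower semicontinuity. Comparison with $g=0$ shows that their regularizer values are bounded, so they converge weakly to zero.
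\end{proof}

\begin{remark}
The experiments in \cite{AH} use a single grid and apply a discrete total variation to the coefficient array. Theorem~\ref{thm:nett} makes no claim about those reconstructions. It shows that, for blobs of a fixed radius in grid units, neither this nor any other choice of $\reg_n$ satisfies (C1)--(C4) under refinement when $\reg$ is as in (A2) and the exact data are nonzero.
\end{remark}

\section{Conclusion}\label{sec:concl}

We determined, with the exact leading constant, the support radius that a radial basis function on $h\Z^d$ needs for each fixed approximation order. For integer orders it is proportional to $\sqrt{s(s+1)}$. In the plane it suffices that $O(\log(1/h)/\sqrt{\log\log(1/h)})$ basis functions overlap at a point, whereas Kaiser--Bessel functions of fixed order need at least a constant times $\log^2(1/h)$. Under Assumptions~\ref{ass}, the same radius decides whether the discretization hypotheses for NETT can be met.

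The results are asymptotic and do not rank blobs at the small radii used in current implementations. We have not treated the case $R_n/R_s^\star(h_n)\to1$ or orders $s$ that grow as $h\to0$, and we have not shown that the blobs can be taken nonnegative.

\end{document}
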